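\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Otil}{\widetilde{O}}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}

\title{Heavy-Tailed Bilateral Trade by the Median of Three:\\A Short Proof of Parameter-Free Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

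\begin{document}
\maketitle

\begin{abstract}
Zhao (2026) determined, up to logarithmic factors, the minimax regret of contextual bilateral trade with full feedback when valuations have only a $p$-th moment, $1<p<2$. The rate is $T^{(2-p)/p}$ for linear market values and $T^{1-2\beta(p-1)/(\beta p+d(p-1))}$ for $\beta$-H\"older ones, and it can be attained without knowing the tails or the smoothness. We give a short, self-contained proof. Both upper bounds come from one elementary inequality for the pointwise median of three least-squares fits. Applied to linear functions, it gives the parametric rate. Applied to histograms, and then to the span of those histograms, it gives the adaptive nonparametric rate. No concentration inequality or selection rule is needed. Both lower bounds come from one coupling. The proof also removes the logarithmic factors and the lower bounds assumed on the covariance and the density of the contexts.
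\end{abstract}

\section{Introduction}\label{sec:intro}

In repeated bilateral trade a broker names a price, and two traders exchange an asset if that price falls between their valuations. Bachoc, Cesari and Colomboni~\cite{bcc-param,bcc-nonparam} studied the contextual problem in which both valuations are bounded, noisy versions of an unknown market value $m(x)$. Zhao~\cite{zhao} allowed the noise to be unbounded, with a moment of order $p\in(1,2)$ only. The main result of that paper (Corollary~3.8 there, which collects its Theorems~3.5 and~3.7 and Propositions~6.1 and~6.2) identifies the minimax regret exponents under full feedback and attains them with algorithms that know none of the class parameters.

The proof in~\cite{zhao} controls the estimation error with high probability. Its parametric half combines median-of-means estimates of a score vector with the matrix Bernstein inequality. Its nonparametric half needs Chernoff bounds for the cell counts, a deviation bound in each cell, a uniform envelope for all candidate histograms, and a median-of-means tournament to choose among them. Failure events and initial rounds are charged separately. Regret, however, is an expectation. \emph{Can the expected squared pricing error be bounded directly, although the noise has no variance?}

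It can, because any three real numbers satisfy
\begin{equation}\label{eq:med}
  \med(e_1,e_2,e_3)^2\;\le\;|e_1e_2|+|e_1e_3|+|e_2e_3|.
\end{equation}
Indeed, two of the three are at least as large as the median in absolute value. For independent errors, the expectation of the right side involves only \emph{first} moments, and heavy tails do no harm to the first moment of a least-squares fit.

The argument has three parts.
\textbf{(C1)} From~\eqref{eq:med} we derive an oracle inequality for the median of three least-squares fits over an arbitrary finite-dimensional space (Lemma~\ref{lem:oracle}). The parametric bound is a special case (Theorem~\ref{thm:param}).
\textbf{(C2)} We treat adaptation to smoothness as one more linear regression, whose features are the $O(\log T)$ candidate histograms. The same lemma therefore analyzes the candidates and combines them (Theorem~\ref{thm:nonparam}).
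\textbf{(C3)} We prove both lower bounds by coupling neighboring instances so that, with probability at least $1/2$, the broker sees identical data (Proposition~\ref{prop:lower}).

\subsection{Related work}\label{sec:related}

\textbf{Bilateral trade.}
The quadratic bound on the cost of mispricing is due to~\cite[Lemma~2.1]{bcc-param} for bounded valuations. Its extension to real valuations, the integral formula in Lemma~\ref{lem:selfbound}, the heavy-tailed model and the regret exponents are all from~\cite{zhao}. We reprove the formula without differentiating under an integral.

\textbf{Medians and heavy tails.}
Larsen, Pagh and T\v{e}tek~\cite[Corollary~1]{lpt} showed, in their study of CountSketch, that a median of three converts a first-moment bound into a second-moment bound. Inequality~\eqref{eq:med} is a pointwise form of their observation. Ben-Hamou and Guyader~\cite{bg} take pointwise medians of local averages, under finite variance and with known parameters. Closest to our parametric bound is the work of Tajdini, Lee, Scarlett and Jamieson~\cite{tlsj}. They obtain a high-probability guarantee for well-specified linear regression with unknown $p$ and arbitrary covariates, by discarding large responses and calling the finite-variance predictor of~\cite{mvz}. Their bound has a better dependence on the dimension than ours, and an extra logarithm.

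\textbf{Least squares and aggregation.}
Adding the query point to the design with label zero is the device of Vovk~\cite{vovk} and of Azoury and Warmuth~\cite{aw}. Analyzing such predictors through leverages and exchangeability goes back to Forster and Warmuth~\cite{fw}; see~\cite{mvz,ykt} for finite-variance oracle inequalities and~\cite[Appendix~A]{qx} for a leave-one-out bound on the predictor we use in each block. Regressing held-out data on candidate estimators is known as stacking~\cite{wolpert,breiman} or linear aggregation~\cite{nemirovski}.

\textbf{Lower bounds, and the scope of this paper.}
Our hard instances are a variant of the two-component mixtures of~\cite{zhao}. We combine Assouad's averaging over a hypercube~\cite{tsybakov} with the unseen-outlier argument from mean estimation~\cite{dllo}, and use the same tent functions as~\cite{bg}. None of the tools above is ours. The contribution is their combination in Lemma~\ref{lem:oracle}, and the observation that this lemma suffices for all the upper bounds. We establish the guarantees of~\cite{zhao} with different algorithms and do not reanalyze the estimators used there. No cited result is used as a step in a proof.

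\section{Setup}\label{sec:setup}

In round $t=1,\dots,T$ the broker sees a context $x_t\in\R^d$ and chooses a price $P_t$, using $x_t$, the past and possibly private randomness. The valuations $V_t=m(x_t)+\xi_t$ and $W_t=m(x_t)+\zeta_t$ are then revealed. The gain from trade and the regret are
\[
  g(\pi,v,w)=|v-w|\,\ind\{v\wedge w\le\pi\le v\vee w\},\qquad
  R_T=\sum_{t=1}^T\E\bigl[g(m(x_t),V_t,W_t)-g(P_t,V_t,W_t)\bigr].
\]
The following two assumptions of~\cite{zhao} are in force throughout.

\begin{assumption}[Bounded densities]\label{ass:density}
The sequence $(x_t,\xi_t,\zeta_t)_{t\ge1}$ is i.i.d. Given $x_t=x$, the variables $\xi_t$ and $\zeta_t$ are independent, have mean zero, and have densities $f_\xi(\cdot\mid x),f_\zeta(\cdot\mid x)\le L$.
\end{assumption}

\begin{assumption}[Moments]\label{ass:moment}
For some $p\in(1,2]$, both $\E[|\xi_t|^p\mid x_t]$ and $\E[|\zeta_t|^p\mid x_t]$ are almost surely at most $\sigma_p^p$.
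\end{assumption}

\noindent\textbf{The two models.}
In the \emph{parametric} model, $\|x_t\|\le1$ and $m(x)=x^\top\phi$ with $\|\phi\|\le B$. In the \emph{nonparametric} model, $x_t\in[0,1]^d$, $|m|\le B$, and $|m(x)-m(x')|\le L_H\|x-x'\|^\beta$ for some $\beta>0$. In both, $|m(x_t)|\le B$. We write
\[
  \alpha=\frac{2(p-1)}{p},\qquad
  \gamma=\frac{2\beta\alpha}{2\beta+d\alpha}=\frac{2\beta(p-1)}{\beta p+d(p-1)},\qquad
  K=(B+2\sigma_p)^2,
\]
so that $0<\gamma<\alpha\le1$ and $1-\alpha=(2-p)/p$. For a function $f$, let $\risk(f)$ be the integral of $(f-m)^2$ against the law of the context.

\section{Main Results}\label{sec:results}

\begin{lemma}[Cost of mispricing]\label{lem:selfbound}
Let $r(x,\pi)=\E[g(m(x),V_t,W_t)-g(\pi,V_t,W_t)\mid x_t=x]$ and $\delta=\pi-m(x)$. Then
\begin{equation}\label{eq:cost}
  r(x,\pi)=\int_0^{\delta}z\,\bigl[f_\xi(z\mid x)+f_\zeta(z\mid x)\bigr]\,dz\;\in\;[0,L\delta^2].
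\end{equation}
\end{lemma}

\begin{proof}
Condition on $x_t=x$ and drop the index $t$. Outside the null event that $\xi$ or $\zeta$ equals $\delta$,
\[
  g(\pi,V,W)=(\xi-\zeta)\bigl(\ind\{\xi>\delta\}-\ind\{\zeta>\delta\}\bigr).
\]
The terms $\xi\ind\{\zeta>\delta\}$ and $\zeta\ind\{\xi>\delta\}$ have mean zero, by independence and centering. The expected gain is therefore $\int_\delta^\infty z[f_\xi(z\mid x)+f_\zeta(z\mid x)]\,dz$. Subtract this from its value at $\delta=0$.
\end{proof}

Given $x_t$, the price $P_t$ is independent of $(\xi_t,\zeta_t)$. Hence
\begin{equation}\label{eq:reduction}
  R_T=\sum_{t=1}^T\E\,r(x_t,P_t)\;\le\;L\sum_{t=1}^T\E\bigl[(P_t-m(x_t))^2\bigr].
\end{equation}

\begin{theorem}[Parametric]\label{thm:param}
The algorithm of Section~\ref{sec:param}, whose only input is $d$, satisfies, for every parametric instance and every $T$,
\[
  R_T\;\le\;18\,L\,d\,(B+2\sigma_p)^2\;T^{(2-p)/p}\,\min\Bigl\{\frac{p}{2-p},\;1+\log T\Bigr\}.
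\]
At $p=2$ the minimum is read as $1+\log T$.
\end{theorem}

\begin{theorem}[Nonparametric]\label{thm:nonparam}
The algorithm of Section~\ref{sec:nonparam}, whose only input is $d$, satisfies, for every nonparametric instance and every $T$,
\[
  R_T\;\le\;C\,L\,\bigl(L_H^2+(B+2\sigma_p)^2\bigr)\;T^{\,1-2\beta(p-1)/(\beta p+d(p-1))},
\]
where $C$ depends only on $(p,\beta,d)$. All $p\in(1,2]$ and all $\beta>0$ are allowed.
\end{theorem}

Together with Proposition~\ref{prop:lower}, these theorems give the minimax statement.

\begin{corollary}[Adaptation costs a constant factor]\label{cor:minimax}
Fix the class parameters, with $p\in(1,2)$, $\beta\in(0,1]$, $B,L_H>0$ and $(2L\sigma_p)^p>1/(p+1)$. The minimax regret is $\Theta(T^{1-\alpha})$ in the parametric model and $\Theta(T^{1-\gamma})$ in the nonparametric model. Both orders are attained by algorithms that know only $d$.
\end{corollary}

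\begin{remark}[Comparison with~\cite{zhao}]\label{rem:compare}
The bounds and hypotheses compare as follows.
{\small
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
 & Zhao~\cite{zhao} & This paper\\
\midrule
Parametric, $p<2$ & $\Otil(LdK\lambda^{-2}T^{1-\alpha})$ & $O_p(LdK\,T^{1-\alpha})$\\
Parametric, $p=2$ & $\Otil(LdK\lambda^{-2})$ & $O(LdK\log T)$\\
Nonparametric & $\Otil(T^{1-\gamma})$ & $O(T^{1-\gamma})$\\
Law of the contexts & $\E[x_tx_t^\top]\succeq\lambda I$, resp.\ density $\ge\mu_0$ & arbitrary\\
Lower bounds require & $(2L\sigma_p)^p\ge8$ & $(2L\sigma_p)^p>1/(p+1)$\\
\bottomrule
\end{tabular}
\end{center}}
\noindent Necessarily $\lambda\le1/d$ and $\mu_0\le1$. Our hard instances have $\lambda=1/d$ and $\mu_0=1$ respectively, so Corollary~\ref{cor:minimax} also holds for the smaller classes of~\cite{zhao}.
\end{remark}

\section{Proof of Theorem~\ref{thm:param}}\label{sec:param}

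We work with a general function space, since Section~\ref{sec:nonparam} uses the same estimator twice more. Steps~1--3 bound its risk, and Step~4 sums over the rounds.

\smallskip\noindent\textbf{Estimator.}
Fix a finite-dimensional linear space $\F$ of measurable functions and an integer $n\ge1$. A \emph{block} consists of the pairs $(x_s,V_s)$ from $n-1$ past rounds, relabeled as $(X_i,V_i)_{i<n}$. Given a query $x$, put $X_n=x$. Let $H$ be the orthogonal projection of $\R^n$ onto
\[
  \bigl\{(f(X_1),\dots,f(X_n)):f\in\F\bigr\},
\]
and let $w$ be the last row of $H$. The block predicts $\sum_{i<n}w_iV_i$. This is the least-squares fitted value at $x$ when the query is given the label $0$; an empty block predicts $0$. Define $\hat m_\F(x)$ to be the median of the predictions of three disjoint blocks.

\smallskip\noindent\textbf{Algorithm.}
In round $t$, set $n=\lceil t/3\rceil$ and cut the first $3(n-1)\le t-1$ rounds into three blocks. Post $P_t=\hat m_\F(x_t)$, where $\F$ is the space of linear functions on $\R^d$.

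\begin{lemma}[Median of three least-squares fits]\label{lem:oracle}
Suppose $|m(x_t)|\le B$ almost surely. For every $n\ge1$ and every space $\F$ of dimension at most $D$,
\begin{equation}\label{eq:oracle}
  \E\risk(\hat m_\F)\;\le\;6\inf_{f\in\F}\risk(f)+6K\,D\,n^{-\alpha}.
\end{equation}
If $\F$ consists of the functions constant on each cell of a partition into $D$ cells, then $Dn^{-\alpha}$ can be replaced by $(D/n)^\alpha$.
\end{lemma}

\begin{proof}
Let the query $X_n$ be an independent context. For one block, write $X=(X_1,\dots,X_n)$ and let $e=\sum_{i<n}w_iV_i-m(X_n)$ be its error.

\smallskip\noindent\textbf{Step 1: From the second moment to the first.}
Given the query, the errors of the three blocks are i.i.d., and the error of $\hat m_\F$ is their median. By~\eqref{eq:med} and then Jensen's inequality,
\begin{equation}\label{eq:step1}
  \E\risk(\hat m_\F)\;\le\;3\,\E\Bigl[\bigl(\E[\,|e|\mid X_n]\bigr)^2\Bigr]\;\le\;3\,\E\Bigl[\bigl(\E[\,|e|\mid X]\bigr)^2\Bigr].
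\end{equation}

\smallskip\noindent\textbf{Step 2: The first moment for a fixed design.}
Let $\mu=(m(X_i))_{i\le n}$ and $\rho=\mu-H\mu$. Since $V_i=\mu_i+\xi_i$,
\[
  e=\sum_{i<n}w_i\xi_i-w_n\mu_n-\rho_n .
\]
Write $\E_X$ for expectation given $X$. Under it the weights are fixed, and the $\xi_i$ are independent and centered. We bound their sum by the usual symmetrization (compare~\cite{vbe}). Let $(\xi_i')$ be a conditionally independent copy of $(\xi_i)$, put $S_i=w_i(\xi_i-\xi_i')$, and let $s_i$ be independent uniform signs. Then
\[
  \E_X\Bigl|\sum_{i<n}w_i\xi_i\Bigr|
  \le\E_X\Bigl|\sum_{i<n}s_iS_i\Bigr|
  \le\E_X\|S\|_2
  \le\bigl(\E_X\|S\|_p^p\bigr)^{1/p}
  \le2\sigma_p\|w\|_p .
\]
The four inequalities use, in order, Jensen and the symmetry of the $S_i$; Cauchy--Schwarz in the signs; $\|S\|_2\le\|S\|_p$ and Jensen; and Assumption~\ref{ass:moment}. Also $|w_n\mu_n|\le B\|w\|_p$. Thus $\E_X|e|\le|\rho_n|+\sqrt K\,\|w\|_p$, and~\eqref{eq:step1} gives
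\begin{equation}\label{eq:step2}
  \E\risk(\hat m_\F)\;\le\;6\,\E\rho_n^2+6K\,\E\|w\|_p^2 .
\end{equation}

\smallskip\noindent\textbf{Step 3: Averaging over the design.}
The points $X_1,\dots,X_n$ are i.i.d., and permuting them permutes the entries of $\rho$ and the diagonal of $H$. Moreover $\|\rho\|_2^2\le\sum_{i\le n}(f(X_i)-m(X_i))^2$ for each $f\in\F$, because $H$ is an orthogonal projection. Therefore
\[
  \E\rho_n^2=\frac{\E\|\rho\|_2^2}{n}\le\inf_{f\in\F}\risk(f),
  \qquad
  \E w_n=\E H_{nn}=\frac{\E\operatorname{tr}H}{n}\le\frac Dn .
\]
From $HH^\top=H$ we get $\|w\|_2^2=w_n$, so H\"older's inequality gives $\|w\|_p^2\le n^{2/p-1}w_n=n^{1-\alpha}w_n$. Hence $\E\|w\|_p^2\le Dn^{-\alpha}$, and~\eqref{eq:step2} yields~\eqref{eq:oracle}.

For a partition, $H$ averages within cells. If the cell of the query contains $N\ge1$ of the points $X_1,\dots,X_n$, then $w$ has $N$ entries equal to $1/N$, among them $w_n$, and its other entries vanish. So $\|w\|_p^2=N^{-\alpha}=w_n^\alpha$, and $\E\|w\|_p^2\le(D/n)^\alpha$ by concavity.
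\end{proof}

\noindent\textbf{Step 4: Summing over rounds.}
In the parametric model $m\in\F$ and $D=d$. By~\eqref{eq:reduction}, Lemma~\ref{lem:oracle} and $n\ge t/3$,
\[
  R_T\le18\,LKd\sum_{t=1}^Tt^{-\alpha}.
\]
For $\alpha<1$ the sum is at most $\int_0^Tz^{-\alpha}dz=T^{1-\alpha}p/(2-p)$. For all $\alpha\le1$ it is at most $T^{1-\alpha}\sum_{t\le T}1/t\le T^{1-\alpha}(1+\log T)$. This proves Theorem~\ref{thm:param}.\qed

\section{Proof of Theorem~\ref{thm:nonparam}}\label{sec:nonparam}

\noindent\textbf{Algorithm.}
Let $\F_q$ be the space of functions constant on each of the $q^d$ cubes of side $1/q$ that partition $[0,1]^d$. In round $t$, set $n=\lceil t/6\rceil$ and cut the first $6(n-1)\le t-1$ rounds into six blocks. From the first three, form the histograms $h_q=\hat m_{\F_q}$ for all $q\in\{1,2,4,\dots\}$ with $q\le n$. Let $\mathcal G$ be their linear span. From the other three blocks, form $\hat m_{\mathcal G}$, and post $P_t=\hat m_{\mathcal G}(x_t)$.

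\smallskip\noindent\textbf{Step 1: One histogram is accurate.}
Some element of $\F_q$ is uniformly within $L_H(\sqrt d/q)^\beta$ of $m$. The partition case of Lemma~\ref{lem:oracle} therefore gives
\[
  \E\risk(h_q)\le6L_H^2d^\beta q^{-2\beta}+6K(q^d/n)^\alpha .
\]
The number $q_*=n^{\alpha/(2\beta+d\alpha)}$ lies in $[1,n]$ and satisfies $q_*^{-2\beta}=(q_*^d/n)^\alpha=n^{-\gamma}$. For the power of two $q\in(q_*/2,q_*]$ we obtain
\begin{equation}\label{eq:goodq}
  \E\risk(h_q)\le6\bigl((4d)^\beta L_H^2+K\bigr)\,n^{-\gamma}.
\end{equation}

\smallskip\noindent\textbf{Step 2: Regression on the histograms is nearly as accurate.}
Condition on the first three blocks. Then $\mathcal G$ is a fixed space of dimension at most $\log_2(2n)$, and it contains $h_q$. Apply~\eqref{eq:oracle} to $\mathcal G$, take expectations, and insert~\eqref{eq:goodq}:
\[
  \E\bigl[(P_t-m(x_t))^2\bigr]\le36\bigl((4d)^\beta L_H^2+K\bigr)\,n^{-\gamma}+6K\log_2(2n)\,n^{-\alpha}.
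\]
Since $\gamma<\alpha$ and $n\ge t/6$, the right side is at most $C'(L_H^2+K)\,t^{-\gamma}$, where $C'$ depends only on $(p,\beta,d)$. The theorem follows from~\eqref{eq:reduction} and $\sum_{t\le T}t^{-\gamma}\le T^{1-\gamma}/(1-\gamma)$.\qed

\section{Lower Bound}\label{sec:lower}

Let $U$ be uniform on $[-\frac1{2L},\frac1{2L}]$, and put
\[
  \Delta=\sigma_p-(\E|U|^p)^{1/p}=\sigma_p-\frac{1}{2L(p+1)^{1/p}} .
\]
The condition $(2L\sigma_p)^p>1/(p+1)$ says that $\Delta>0$. Under the condition $(2L\sigma_p)^p\ge8$ of~\cite{zhao}, we have $\Delta\ge\sigma_p/2$.

\begin{proposition}\label{prop:lower}
Suppose $\Delta,B,L_H>0$. There are $c>0$ and $T_0$, depending only on the class parameters, such that for $T\ge T_0$ every algorithm has
\begin{enumerate}
\item[(i)] $R_T\ge2^{-9}L\Delta^2d^\alpha\,T^{1-\alpha}$ on some parametric instance with $\E[x_tx_t^\top]=I/d$;
\item[(ii)] $R_T\ge c\,T^{1-\gamma}$ on some nonparametric instance with uniform contexts, provided $\beta\le1$.
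\end{enumerate}
The noise densities of these instances are constant and at least $L/2$ near zero, so they also meet the regularity condition~\cite[Assumption~2.4]{zhao}.
\end{proposition}

\begin{proof}
\textbf{Step 1 (Instances).}
Take a partition of the context space into cells $C_1,\dots,C_M$ of probability $1/M$ each, and a function $\psi$ with values in $[0,1]$. Both are specified in Step~3, in such a way that $M/T\to0$. Put
\[
  \kappa=\frac{M}{4T},\qquad a=\frac\Delta2\,\kappa^{-1/p},\qquad\varepsilon=a\kappa=\frac\Delta2\,\kappa^{\alpha/2}.
\]
For large $T$ we have $\kappa\le1/2$, $a\ge1/L$ and $\varepsilon\le\min\{1/(4L),B/\sqrt d\}$.

For $\theta\in\{0,1\}^M$ and a context $x\in C_j$, let the two valuations be independent copies of
\[
  U+aZ,\qquad Z=\ind\{A<\kappa\,\theta_j\psi(x)\},
\]
where $A$ is uniform on $[0,1]$ and independent of $U$. Their mean is $m_\theta(x)=\varepsilon\theta_j\psi(x)\in[0,\varepsilon]$. The noise $U+a(Z-\E Z)$ is a mixture of translates of $U$, so its density is at most $L$. Its $L^p$ norm is at most $(\E|U|^p)^{1/p}+2a\kappa^{1/p}=\sigma_p$. Thus Assumptions~\ref{ass:density} and~\ref{ass:moment} hold.

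The interval $(-\varepsilon,\varepsilon)$ lies inside the support of $U-m_\theta(x)$ and misses that of $U+a-m_\theta(x)$. On it the noise density equals $L\Pr(Z=0)\ge L/2$. By~\eqref{eq:cost},
\[
  r_\theta(x,\pi)\ge\tfrac L2\min\{|\pi-m_\theta(x)|,\varepsilon\}^2 .
\]
Let $\theta'$ be $\theta$ with bit $j$ flipped, and let $x\in C_j$. Every price $\pi$ is at distance at least $\varepsilon\psi(x)/2$ from $m_\theta(x)$ or from $m_{\theta'}(x)$. Hence
\begin{equation}\label{eq:pair}
  r_\theta(x,\pi)+r_{\theta'}(x,\pi)\ge L\varepsilon^2\psi(x)^2/8 .
\end{equation}

\smallskip\noindent\textbf{Step 2 (Coupling).}
Run the algorithm on all the instances with the same contexts, the same variables $U$ and $A$, and the same private randomness. Write $P_t^\theta$ for its prices. Let $E_{t,j}$ be the event that no round before $t$ has its context in $C_j$ and one of its two variables $A$ below $\kappa$. This event is independent of $x_t$ and has probability at least $1-2T\kappa/M=1/2$. On it, $\theta$ and $\theta'$ generate the same history, so $P_t^\theta=P_t^{\theta'}$. By~\eqref{eq:pair} and $r\ge0$,
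\[
  \E\Bigl[\bigl(r_\theta(x_t,P_t^\theta)+r_{\theta'}(x_t,P_t^{\theta'})\bigr)\ind\{x_t\in C_j\}\Bigr]
  \ge\frac{L\varepsilon^2}{16}\,\E\bigl[\psi(x_t)^2\ind\{x_t\in C_j\}\bigr].
\]
The two terms on the left have the same average over $\theta$. Averaging, and then summing over $j$ and $t$, gives
\begin{equation}\label{eq:lower}
  \max_\theta R_T(\theta)\;\ge\;\frac{LT\varepsilon^2}{32}\,\E[\psi(x_1)^2]\;\ge\;2^{-9}L\Delta^2\,T\,(M/T)^\alpha\,\E[\psi(x_1)^2].
\end{equation}

\smallskip\noindent\textbf{Step 3 (The two models).}
For (i), let the context be uniform on the $d$ standard basis vectors, each forming one cell, and let $\psi\equiv1$. Then $m_\theta(x)=x^\top(\varepsilon\theta)$ and $\|\varepsilon\theta\|\le B$. The claim is~\eqref{eq:lower} with $M=d$.

For (ii), let the context be uniform on $[0,1]^d$, and use the $M=q^d$ cubes of side $1/q$, where
\[
  q=\Bigl\lfloor\bigl(L_H^2T^\alpha/\Delta^2\bigr)^{1/(2\beta+d\alpha)}\Bigr\rfloor,
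  \qquad\text{so that}\qquad (M/T)^\alpha=\Theta(T^{-\gamma}).
\]
On $C_j$ set $\psi(x)=2q\dist(x,\partial C_j)$. By scaling, $\E[\psi(x_1)^2]$ is a positive number depending only on $d$. The function $m_\theta$ is $2q\varepsilon$ times the distance to the complement in $\R^d$ of $\bigcup_{j:\theta_j=1}\operatorname{int}C_j$. It is therefore $2q\varepsilon$-Lipschitz, and its values lie in $[0,\varepsilon]\subset[0,B]$. For $\beta\le1$,
\[
  |m_\theta(x)-m_\theta(x')|\le\varepsilon\min\{1,2q\|x-x'\|\}\le\varepsilon(2q)^\beta\|x-x'\|^\beta .
\]
Finally, $\varepsilon(2q)^\beta\le\Delta\,q^{\beta+d\alpha/2}\,T^{-\alpha/2}\le L_H$ by the choice of $q$. The instances thus belong to the model, and~\eqref{eq:lower} gives (ii).
\end{proof}

\section{Discussion}\label{sec:discussion}

\noindent\textbf{Established.}
The parameter-free upper bounds of~\cite{zhao}, and hence its known-parameter rates, follow from Lemmas~\ref{lem:selfbound} and~\ref{lem:oracle}. Two choices account for the brevity. Taking a median of three lets us work in expectation throughout. Including the query in the design bounds its mean leverage by $D/n$, so singular Gram matrices, empty cells and linearly dependent candidates need no separate treatment.

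\smallskip\noindent\textbf{Limits.}
Like the theorems of~\cite{zhao}, ours concern expected regret. We do not recover the exponential deviation bounds that appear inside the proofs there. Our algorithms refit in every round, and we have not tried to minimize their running time.

\smallskip\noindent\textbf{Open questions.}
\textbf{(Q1)}~Theorem~\ref{thm:param} has a factor $d$ where Proposition~\ref{prop:lower} has $d^\alpha$. The squared-error bound of~\cite{tlsj} has $d^\alpha$ up to logarithms. Does an equally simple estimator achieve $d^\alpha$ without them?
\textbf{(Q2)}~Our nonparametric hard instances, like those of~\cite{zhao}, have noise laws that vary with the context. The question raised there, whether the rates persist for context-independent noise, is not addressed by this proof.

\begin{thebibliography}{99}\small

\bibitem{aw} K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning} 43, 2001.

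\bibitem{bcc-param} F.~Bachoc, T.~Cesari and R.~Colomboni. A parametric contextual online learning theory of brokerage. \emph{ICML}, PMLR 267, 2025. arXiv:2407.01566.

\bibitem{bcc-nonparam} F.~Bachoc, T.~Cesari and R.~Colomboni. A tight regret analysis of non-parametric repeated contextual brokerage. \emph{AISTATS}, PMLR 258, 2025. arXiv:2503.02646.

\bibitem{vbe} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 1965.

\bibitem{bg} A.~Ben-Hamou and A.~Guyader. On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498, 2023.

\bibitem{breiman} L.~Breiman. Stacked regressions. \emph{Machine Learning} 24, 1996.

\bibitem{dllo} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Annals of Statistics} 44, 2016.

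\bibitem{fw} J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences} 64, 2002.

\bibitem{lpt} K.~G. Larsen, R.~Pagh and J.~T\v{e}tek. CountSketches, feature hashing and the median of three. \emph{ICML}, 2021. arXiv:2102.02193.

\bibitem{mvz} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

\bibitem{nemirovski} A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture Notes in Mathematics 1738. Springer, 2000.

\bibitem{qx} J.~Qian and J.~Xu. Multiplicative oracle inequalities for transductive learning via level-set aggregation. arXiv:2603.02043, 2026.

\bibitem{tlsj} A.~Tajdini, J.~C.~H. Lee, J.~Scarlett and K.~Jamieson. Optimal linear regression without a variance. arXiv:2611.27983, 2026.

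\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vovk} V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review} 69, 2001.

\bibitem{wolpert} D.~H. Wolpert. Stacked generalization. \emph{Neural Networks} 5, 1992.

\bibitem{ykt} Y.~Yang, A.~K. Kuchibhotla and E.~J. Tchetgen Tchetgen. Forster--Warmuth counterfactual regression: a unified learning approach. arXiv:2307.16798, 2023.

\bibitem{zhao} H.~Zhao. Bilateral trade under heavy-tailed valuations: minimax regret without a variance bound. arXiv:2603.06851, 2026.

\end{thebibliography}

\end{document}
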